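# On the uncomputability of the gap to the minimax-converse of the channel coding problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For a fixed discrete memoryless channel (DMC), the minimax-converse can be calculated in time polynomial in the block length. We show that its asymptotic distance from the best code cannot be estimated by any algorithm. Fix a rational error probability $\epsilon\in(0,1)$ and a rational $\eta\in(0,1/2)$. Among DMCs with rational transition probabilities, no algorithm separates those on which the largest code reaches $1-\eta$ times the converse, at all large block lengths, from those on which it stays below $\eta$ times the converse. The channels in the proof depend on $\epsilon$, have zero dispersion, and satisfy $\log M^*(n,\epsilon)=nC+c+o(1)$ with a known capacity $C$. Hence no algorithm finds the constant term $c$ from the channel matrix, even within an arbitrarily large fixed number of nats. The proof converts the subgroup tests of Bowen, Chapman, Lubotzky and Vidick into a problem of packing boxes.*

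## I. Introduction

The minimax-converse of Polyanskiy, Poor and Verdú [2] states that the error probability of a code with $M$ codewords satisfies

$$\epsilon\ \ge\ \inf_{Q_X}\sup_{Q_Y}\ \beta_{1-\frac1M}\left(Q_X\times Q_Y,\ Q_XW_{Y|X}\right). \tag{1}$$

Here $\beta_\alpha(P,Q)$ is the smallest type II error of a test that accepts $P$ with probability at least $\alpha$. Elkayam and Feder [1] wrote this bound as the saddle value of a convex-concave functional and gave a method for calculating it. For a fixed DMC the calculation is a linear program of size polynomial in the block length; see also [3]–[5]. One motivation in [1] is that the optimal $Q_X$ is also a good distribution for random coding, so a single calculation brackets the performance of the best code. It does not tell us where in the bracket that performance lies.

Let $M^*(n,\epsilon)$ be the size of the largest code of length $n$ with error probability at most $\epsilon$. For most DMCs, the terms of orders $n$, $\sqrt n$ and $\log n$ in $\log M^*(n,\epsilon)$ have single-letter descriptions [2], [6]–[8]. In particular, the expansion is $nC+O(1)$ for non-exotic channels of zero dispersion [7]. Under regularity conditions that include positive dispersion, Moulin [9] confined the constant term to an explicit interval, typically a few nats long. It is natural to ask for a formula for this term, or at least an algorithm, that applies to every DMC having one.

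Several negative results are known for related problems. Barman and Fawzi [10] proved that the minimax-converse approximates the optimal one-shot success probability within a factor $1-1/e$, and that improving the factor is NP-hard. That problem is finite, hence decidable. Undecidability is known for channels with memory [11] and for network coding [12]. Boche and Deppe [13] proved noncomputability results for the reliability function when the transition probabilities are given as computable reals. Closest in method is the recent proof that quantum capacity is uncomputable [14], which starts, as we do, from the subgroup tests of [15], [16].

Our goal is to show that **the constant term of a classical DMC with a rational matrix is uncomputable**, with any fixed additive tolerance. The same holds for the limiting gap, in nats, between the best code and the minimax-converse. The result concerns algorithms that receive the channel as input, with no bound on its alphabets. Our channels have zero dispersion, so formulas for regular classes of channels are not excluded.

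The remaining sections are as follows:

- Section II states the two external results used in the reduction.
- Section III states the main theorem and derives its consequences.
- Section IV describes the reduction at a high level, and Section V gives the details.

An elementary lemma on the choice of parameters is proved in the appendix.

## II. Permutation tests and hypergraph matchings

Let $S$ be a nonempty finite set, and let $B_\rho$ be the ball of radius $\rho$ in the free group generated by $S$. A *test* consists of $S$, a radius $\rho\ge2$, and a family $\mathcal A$ of subsets of $B_\rho$. A *finite action* assigns to each $s\in S$ a permutation of a nonempty finite set $\Omega$. A point $a\in\Omega$ is *accepted* if

$$\{w\in B_\rho:\ wa=a\}\in\mathcal A .$$

**Theorem 1** (Bowen, Chapman, Lubotzky and Vidick [15, Section 7], with [16]). *An algorithm maps each Turing machine $\mathsf T$ to a test and a rational $\lambda\in(0,1]$ such that:*

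1. *If $\mathsf T$ halts, all points of some finite action are accepted.*
2. *If $\mathsf T$ does not halt, at least a fraction $\lambda$ of the points of every finite action are rejected.*

In [15] a test draws one of finitely many conditions on the stabilizer at random. The form above follows by imposing all conditions of positive probability at once, which can only increase the rejection probability.

**Theorem 2** (Frankl–Rödl and Pippenger; see [17]). *For every integer $m\ge2$ and every $\xi>0$ there is $\xi'>0$ with the following property. Suppose that in a finite $m$-uniform hypergraph every vertex lies in $d\ge1$ hyperedges, and any two vertices lie together in at most $\xi'd$ hyperedges. Then some pairwise disjoint hyperedges cover at least a fraction $1-\xi$ of the vertices.*

## III. Analysis of the gap to the minimax-converse

### A. General definitions

A *rational DMC* $W$ has finite alphabets $\mathcal X,\mathcal Y$ and rational transition probabilities. Its capacity is $C$, and logarithms are natural. Error probabilities are averaged over equiprobable messages.

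For real $M\ge1$, a distribution $Q_X$ on $\mathcal X^n$, and a nonnegative vector $z$ indexed by $\mathcal Y^n$, let

$$\gamma_M(Q_X,z)=\sum_{x,y}Q_X(x)\min\left(W^n(y|x),z_y\right)-\frac1M\sum_y z_y .$$

By [1, Theorem 2], the right side of (1) for $W^n$ equals $\min_{Q_X}\max_z\gamma_M(Q_X,z)$. The largest code size allowed by the minimax-converse is therefore

$$M_{\rm mc}(n,\epsilon)=\sup\Big\{M\ge1:\ \min_{Q_X}\max_z\gamma_M(Q_X,z)\le\epsilon\Big\},$$

and $M^*(n,\epsilon)\le M_{\rm mc}(n,\epsilon)$. Let $\mathcal W_\epsilon$ be the class of rational DMCs for which the *constant term*

$$c(W,\epsilon)=\lim_{n\to\infty}\left(\log M^*(n,\epsilon)-nC\right)$$

exists and is finite.

### B. The gap

**Theorem 3.** *There is an algorithm that receives rationals $\epsilon,\eta\in(0,1)$ and a Turing machine $\mathsf T$. It returns an integer $K$, a channel $W\in\mathcal W_\epsilon$ of capacity $\log K$, and rationals $G,\delta>0$. For all sufficiently large $n$,*

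$$\tfrac13GK^n\le M_{\rm mc}(n,\epsilon)\le GK^n, \tag{2}$$

*and:*

1. *If $\mathsf T$ halts, then $M^*(n,\epsilon)\ge(1-\eta)GK^n\ge(1-\eta)M_{\rm mc}(n,\epsilon)$.*
2. *If $\mathsf T$ does not halt, then $M^*(n,\epsilon+\delta)\le\frac\eta3GK^n\le\eta\,M_{\rm mc}(n,\epsilon)$.*

The proof is given in Section V. The theorem also rules out any effective hierarchy of converse bounds that converges to the constant term.

**Corollary 1.** *Fix a rational $\epsilon\in(0,1)$ and a rational $\Delta>0$.*

1. *Suppose an algorithm, given any $W\in\mathcal W_\epsilon$, lists rational upper bounds on $c(W,\epsilon)$, possibly forever. Then for some $W\in\mathcal W_\epsilon$, every listed bound exceeds $c(W,\epsilon)+\Delta$.*
2. *No algorithm approximates $c(W,\epsilon)$ within $\Delta$ for all $W\in\mathcal W_\epsilon$.*

*Proof.* Choose $\eta$ with $\log(3(1-\eta)/\eta)>\Delta$ and apply Theorem 3. If $\mathsf T$ halts, then $c(W,\epsilon)\ge\log((1-\eta)G)$. Otherwise $c(W,\epsilon)+\Delta<\log((1-\eta)G)$.

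If the first statement failed, a bound below $\log((1-\eta)G)$ would be listed exactly when $\mathsf T$ does not halt. The non-halting machines would then be recursively enumerable, which is false.

For the second statement, add $\Delta$ to the approximation and apply the first statement with $2\Delta$. ∎

*Remark 1.* The fixed-rate form (1) is covered as well. Take $\eta=1/2$ and $M_n=\lfloor GK^n/3\rfloor$. For large $n$, the optimal error probability with $M_n$ codewords is at most $\epsilon$ if $\mathsf T$ halts, and exceeds $\epsilon+\delta$ otherwise. Its upper limit therefore cannot be computed to a prescribed precision.

*Remark 2.* The margin $\delta$ depends on the machine and on $\eta$. It must shrink with $\eta$, because the rounding in [10] gives $M^*(n,\epsilon+\delta)\ge\delta\lfloor M_{\rm mc}(n,\epsilon)\rfloor$ for every DMC.

## IV. The reduction - High level description

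### A. From a test to a packing problem

A finite action on $\Omega$ can be drawn inside a binary cube whose coordinates include $\Omega$. The point $a$ becomes the unit vector $e_a$, and neighboring points $a,b$ are connected through $e_a+e_b$. Whether a walk returns to its starting point then depends only on whether two coordinate indices are equal. Phase I uses this to replace the test by a local rule on $\{0,1\}^n$. The rule can be satisfied almost everywhere if $\mathsf T$ halts, and it fails on a fixed fraction of every region otherwise.

Phase II imposes $r$ copies of the rule on $r$-dimensional faces. Because the failure bound holds in every region, the fraction of satisfied faces decays exponentially in $r$.

Phase III replaces faces by product sets, called boxes, so that consistency corresponds to disjointness. A single coordinate suffices to separate two boxes, so one pair of boxes can check only one equality of indices. We therefore place many boxes over each face and let different pairs check different equalities. The boxes can fill almost the whole space if $\mathsf T$ halts, and only a small fraction of it otherwise.

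Passing from consistency to packing follows an idea of Feige et al. [18]. The amplification in Phase II resembles the bounds for blocking cycles in a discrete torus in [19].

### B. From a packing problem to a channel

The channel has $K$ noiseless inputs, which achieve capacity. It also has special inputs, which carry extra information but sometimes fail. Certain combinations of special inputs succeed with probability exactly $1-\epsilon$, and the output then falls in a subdivision of one of the boxes. Every other combination either carries much less information or fails too often.

A large code with error probability $\epsilon$ must then be close to a packing of boxes. The minimax-converse is determined, up to a bounded factor, by their volume.

## V. The reduction - Details

### A. Notation

We write $[n]=\{1,\dots,n\}$. Elements of $\{0,1\}^n$ are called *sites*. They are added modulo 2, and $e_i$ is the $i$-th unit vector.

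### B. Phase I: A local rule on the cube

**Definition 1.** A *rule* consists of a finite set $\mathcal N$ of *names*, a set $[h]$ of *ports*, a finite set of *labels*, and a set of *bonds*.

- A label $v$ has a set of names $\mathcal N_v\subseteq\mathcal N$, bits $b_v:\mathcal N_v\to\{0,1\}$, and a partial map $d_v:[h]\to\mathcal N_v$.
- A bond consists of a port $i$ and an unordered pair of labels $v,v'$ with $d_v(i)=d_{v'}(i)=\alpha$. We require $b_v$ and $b_{v'}$ to differ at $\alpha$ and to agree on the rest of $\mathcal N_v\cap\mathcal N_{v'}$. The name $\alpha$ is the *direction* of the bond.

Names are local references to coordinates. A *state* at a site $u$ is a label $v$ together with an injection $p:\mathcal N_v\to[n]$ such that $u_{p(\alpha)}=b_v(\alpha)$ for all $\alpha\in\mathcal N_v$. A *configuration* assigns a state to each site of a set $X\subseteq\{0,1\}^n$.

Two sites $u,u'\in X$ with states $(v,p)$ and $(v',p')$ are joined by an *edge at port $i$* if all of the following hold:

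- $(i,v,v')$ is a bond, with direction $\alpha$, say.
- $p$ and $p'$ are restrictions of one injection.
- $u'=u+e_{p(\alpha)}$.

Edges at different ports are counted separately. Since $d_v(i)$ determines $u'$, a site has at most one edge at each port. A site is *full* if it has $h$ edges.

**Lemma 1.** *From $\mathsf T$ one can compute a rule and a rational $\lambda'\in(0,1)$ such that:*

1. *If $\mathsf T$ halts, then for each $\xi>0$ some cube $\{0,1\}^n$ has a configuration with at least $(1-\xi)h2^{n-1}$ edges.*
2. *If $\mathsf T$ does not halt, every configuration on a set $X$, in any dimension, has at most $(1-\lambda')h|X|/2$ edges.*
3. *Every port has a bond whose labels have no name other than its direction.*

*Proof.* Take the test of Theorem 1. Let $h=2|S|$ and $\mathcal N=\mathcal N_0\cup\{\star\}$, where $|\mathcal N_0|=|B_{2\rho+1}|$. Throughout, $s$ ranges over $S\cup S^{-1}$. For maps $\varphi,\varphi':B_\rho\to\mathcal N_0$, say that $\varphi'$ *follows $\varphi$ along $s$* if

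$$\varphi'(w)=\varphi(ws)\qquad\text{for all }w\in B_{\rho-1}.$$

Each label has a *core* of one of three kinds.

- A *single* core is a map $\varphi$ with $\{w:\varphi(w)=\varphi(1)\}\in\mathcal A$ that follows itself along every $s$ with $\varphi(s)=\varphi(1)$. Its names are its values. Its *exits* are the values $\varphi(s)$ different from $\varphi(1)$.
- A *double* core is a pair $\{\varphi,\varphi'\}$ of single cores with $\varphi(1)\ne\varphi'(1)$. We require that $\varphi'$ follow $\varphi$ along every $s$ with $\varphi(s)=\varphi'(1)$, and likewise with the roles exchanged. Its names are the values of both maps. Its exits are $\varphi(1)$ and $\varphi'(1)$.
- The *blank* core has no names.

A label consists of a core, arbitrary bits $b_v$, and a map $d_v$. Its names are those of its core together with $\star$. For a single or double core, $d_v$ is defined on all ports, takes every exit as a value, and takes no other value except possibly $\star$. For the blank core, $d_v$ is defined on just one port, where it equals $\star$.

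The bonds are all triples permitted by Definition 1 that have one of two forms:

- The cores are equal and the direction is $\star$.
- The cores are $\varphi$ and $\{\varphi,\varphi'\}$, and the direction is $\varphi'(1)$.

The blank labels give statement 3.

*Statement 1.* Take an action on $\Omega$ with all points accepted, and measure distance in $\Omega$ by word length. Greedy coloring gives $\chi:\Omega\to\mathcal N_0$ that separates distinct points at distance at most $2\rho+1$. Put $\varphi_a(w)=\chi(wa)$. Then $\varphi_a$ is a single core, and $\{\varphi_a,\varphi_b\}$ is a double core whenever $a,b$ are at distance one.

Work in the cube with coordinates $\Omega\cup\{\star\}$. The sites $e_a$, together with the sites $e_a+e_b$ for $a,b$ at distance one, induce a bipartite graph of maximum degree at most $h$. By König's theorem its edges can be properly colored by the ports. Let $X_0$ consist of this graph and its translate by $e_\star$.

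Give $e_a$ and its translate the core $\varphi_a$. Give $e_a+e_b$ and its translate the core $\{\varphi_a,\varphi_b\}$. Each name of a core is the color of a unique point in the one or two balls that the core describes. Let $p$ send the name to that point, and send $\star$ to $\star$. Read the bits $b_v$ off the site. Set $d_v(i)=\chi(b)$ if the site has a graph edge of color $i$ that flips coordinate $b$, and set $d_v(i)=\star$ if it has no graph edge of color $i$. Every site of $X_0$ is now full.

Let $n>|\Omega|+1$. Injecting the coordinates into $[n]$, translating, and updating the bits produces a copy of $X_0$ in $\{0,1\}^n$ with all sites full. The vertex sets of these copies form a hypergraph invariant under all symmetries of the cube. It is therefore regular, say of degree $d$.

Two sites at distance $j$ lie together in at most $d|X_0|/\binom nj$ copies, and in none if $j>|\Omega|+1$. So any two sites lie together in at most $d|X_0|/n$ copies. For large $n$, Theorem 2 gives disjoint copies covering at least $(1-\xi)2^n$ sites.

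*Statement 2.* Take a configuration on $X$, and let $\Omega\subseteq X$ be the set of sites with a single core. For $u\in\Omega$ with core $\varphi_u$ and injection $p_u$, put $I_u=p_u\circ\varphi_u$. Define $su=u'$ in either of two cases:

- $u'=u$ and $\varphi_u(s)=\varphi_u(1)$.
- Both $u$ and $u'$ are joined to one site with the double core $\{\varphi_u,\varphi_{u'}\}$, and $\varphi_u(s)=\varphi_{u'}(1)$.

In both cases $\varphi_{u'}$ follows $\varphi_u$ along $s$. In the second case $p_u$ and $p_{u'}$ are restrictions of the injection at the middle site. Hence, in both cases,

$$u'=u+e_{I_u(1)}+e_{I_u(s)},\qquad I_{u'}(w)=I_u(ws)\quad(w\in B_{\rho-1}). \tag{3}$$

Thus $su$ is unique when it is defined. Also $\varphi_{u'}(s^{-1})=\varphi_u(1)$, so $s^{-1}u'=u$. Each generator therefore acts as a partial injection of $\Omega$. Extend each one to a permutation.

Suppose that all sites within $2\rho$ edges of $u\in\Omega$ are full. Every exit at these sites has an edge, so the partial maps already define $wu$ for all $w\in B_\rho$. Iterating (3) gives

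$$wu=u+e_{I_u(1)}+e_{I_u(w)} .$$

Since $p_u$ is injective, $wu=u$ exactly when $\varphi_u(w)=\varphi_u(1)$. So $u$ is accepted.

Let $m$ be the number of sites in $X$ that are not full. At most $h^{2\rho+1}$ sites lie within $2\rho$ edges of any one of them. Theorem 1 gives $\lambda|\Omega|\le h^{2\rho+1}m$, which also holds if $\Omega$ is empty. Blank sites are never full, and every full site with a double core has a neighbor in $\Omega$. Therefore

$$|X|\le m+(h+1)|\Omega|\le 2h^{2\rho+2}m/\lambda .$$

There are at most $(h|X|-m)/2$ edges, so we may take $\lambda'=\lambda/(2h^{2\rho+3})$. ∎

### C. Phase II: Amplifying the gap

Fix $r\ge1$ and let $\mathcal N^*=[r]\times\mathcal N$. Its elements are also called names.

**Definition 2.** A *type* is an $r$-tuple of bonds. Their ports form its *port vector*. The type *uses* the name $(j,\alpha)$ if $\alpha$ belongs to either label of its $j$-th bond. Among the used names, $r$ are directions, and each of the others has a bit prescribed by the labels.

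A *face* consists of a type, an injection $p$ from its used names to $[n]$, and an $r$-dimensional subcube of $\{0,1\}^n$. The free coordinates of the subcube are the images of the directions. At the image of every other used name, the subcube has the prescribed bit.

A face gives $r$ states to each of its sites. The $j$-th state consists of the label of the $j$-th bond whose bits match the site, with the corresponding restriction of $p(j,\cdot)$. Two faces *agree* if they give the same states to every common site. A family of faces is *coherent* if every two of its members agree.

Two types are *compatible* if, for every $j$, their $j$-th bonds either have the same two labels, or have exactly one common label and different directions. Their *shared names* are the $(j,\alpha)$ with $\alpha$ in a common label of the $j$-th bonds. In particular, a type is compatible with itself, and all its used names are then shared.

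**Lemma 2.** *Two faces with a common site agree if and only if their types are compatible and they place every shared name on the same coordinate. If they agree and have the same port vector, they are equal.*

*Proof.* Fix $j$ and a common site $u$. Let $\alpha,\alpha'$ be the directions of the two $j$-th bonds.

Suppose the faces agree, and let $v$ be the common label at $u$. If $\alpha=\alpha'$, flipping the corresponding coordinate gives another common site. The second labels and their injections then coincide too. If $\alpha\ne\alpha'$, the second labels differ, since the two labels of a bond determine its direction. This proves necessity. Equal ports force $\alpha=\alpha'$ through $d_v$, which proves the last assertion.

Conversely, suppose the condition holds. If both labels are common, the bit of $u$ at the common direction selects the same label in both faces. Otherwise there is one common label $v$, and $\alpha,\alpha'$ are distinct names of $v$. The second face prescribes the bit $b_v(\alpha)$ at the coordinate of $\alpha$, so the first face gives $u$ the label $v$. By symmetry, so does the second. The injections agree on the names of this label by assumption. ∎

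**Lemma 3.** *For the rule of Lemma 1:*

1. *If $\mathsf T$ halts, then for each $\xi>0$ and all large $n$ there is a coherent family of at least $(1-\xi)(h/2)^r2^n$ faces. Its injections use a set of coordinates that does not depend on $n$.*
2. *If $\mathsf T$ does not halt, every coherent family has at most $(1-\lambda')^r(h/2)^r2^n$ faces.*

*Proof.* For statement 1, take a configuration from Lemma 1 with $\xi/r$ in place of $\xi$, and put a copy on each of $r$ disjoint blocks of coordinates. A choice of one edge in each block, and of the bits outside the blocks, defines a face. These faces are distinct and coherent. Their number is at least $(1-\xi/r)^r(h/2)^r2^n$.

For statement 2, fix a coherent family and let $0\le j\le r$. From each face keep the first $j$ bonds and the injection on their names, and fix the last $r-j$ free coordinates in all possible ways. Let $\mathcal F_j$ be the set of distinct objects obtained. Then $|\mathcal F_0|\le2^n$, and $\mathcal F_r$ is the given family.

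Divide $\mathcal F_{j-1}$ into classes according to the bonds and the injection. Within a class, an object is determined by its *corner*, the site at which all its free coordinates are zero. Let $X$ be the set of corners of one class. By coherence, the $j$-th states define a configuration on $X$.

An object of $\mathcal F_j$ splits along its $j$-th direction into two objects of one class. Their corners are joined by an edge at the port of its $j$-th bond. The class and this edge determine the object. Applying Lemma 1 to every class and summing gives

$$|\mathcal F_j|\le(1-\lambda')\frac h2\,|\mathcal F_{j-1}| .$$

Induction on $j$ completes the proof. ∎

### D. Phase III: From coherent faces to disjoint boxes

**Definition 3.** Let $E$ be a finite set. The sets $\{0\}\times E$ and $\{1\}\times E$ are called *cells*, and volume is counting measure normalized to give each cell volume one. A *box system* is a finite list of *patterns*. Each pattern consists of $k$ nonempty subsets of $\{0,1\}\times E$, called its *sides*. The product of the volumes of the sides has the same value $\mu$ for all patterns.

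A *box* in $(\{0,1\}\times E)^n$ is a product set obtained by placing the sides of a pattern on $k$ distinct coordinates and a cell on each remaining coordinate. Let $\operatorname{pack}(n)$ be the largest number of pairwise disjoint boxes. By volume, $\operatorname{pack}(n)\le2^n/\mu$.

**Lemma 4.** *From $\mathsf T$ and a rational $\xi\in(0,1)$ one can compute a box system with $k\ge2$ such that:*

1. *If $\mathsf T$ halts, $\operatorname{pack}(n)\ge(1-\xi)2^n/\mu$ for all large $n$.*
2. *If $\mathsf T$ does not halt, $\operatorname{pack}(n)\le\xi2^n/\mu$ for all $n$.*
3. *In either case, for $n\ge k$ there is a family of at least $(1-\xi)2^n/\mu$ boxes that covers no point more than twice.*

*Proof.* The construction has integer parameters $r,N,L$, which we choose at the end. Let $\Sigma=[h]^r\times[N]$, and call its elements *slots*. A pattern has one side for each name in $\mathcal N^*$ and one more side, its *head*. Thus $k=|\mathcal N^*|+1$. There is one pattern $\pi$ for each choice of:

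- a type;
- a slot $\sigma$ whose first component is the port vector of the type;
- an array of bits $\psi(\alpha,\sigma')$, for $\alpha\in\mathcal N^*$ and $\sigma'\in\Sigma\setminus\{\sigma\}$;
- a bit for the head, and a bit for each name that the type does not use.

For a given slot there are $D=2^{|\mathcal N^*|(|\Sigma|-1)}$ arrays. Call two patterns $\pi,\pi'$ *separated* if their slots $\sigma,\sigma'$ differ, their types are compatible, and

$$\psi(\alpha,\sigma')=\psi'(\alpha,\sigma)\quad\text{for every shared name }\alpha .$$

Let $H$ consist of $\Sigma\times[L]$ and an extra point $\langle\pi,\pi'\rangle$ for each ordered pair of distinct patterns. Identify $\langle\pi,\pi'\rangle$ with $\langle\pi',\pi\rangle$ unless the two patterns are separated. For a pattern $\pi$ with slot $\sigma$, put

$$H_\pi=(\{\sigma\}\times[L])\cup\{\langle\pi,\pi'\rangle:\ \pi'\ne\pi\}.$$

These sets all have the same size, and $H_\pi\cap H_{\pi'}=\emptyset$ exactly when $\pi,\pi'$ are separated.

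An element of $E$ consists of a point of $H$ and a table of bits $g(\alpha,\{\sigma,\sigma'\})$, indexed by names in $\mathcal N^*$ and unordered pairs of distinct slots. The sides of $\pi$ are the following subsets of $\{0,1\}\times E$.

- The head has its prescribed bit, and requires the point of $H$ to lie in $H_\pi$.
- The side of a name $\alpha$ allows both bits if $\alpha$ is a direction, and has its prescribed bit otherwise. It requires $g(\alpha,\{\sigma,\sigma'\})=\psi(\alpha,\sigma')$ for all $\sigma'\ne\sigma$.

Let $Z=2^{-r}|\Sigma|D=(h/2)^rND$. Then

$$\mu=\frac{2^r|H_\pi|}{D|H|},\qquad \mu Z=\frac{|\Sigma||H_\pi|}{|H|}\longrightarrow1\quad\text{as }L\to\infty. \tag{4}$$

Every box lies over a face, given by its type, the positions of the used names, and its projection to $\{0,1\}^n$. Consider two boxes whose faces have a common site. Different names constrain different components of $E$, and the head constrains yet another. So the boxes are disjoint exactly when at least one of the following holds:

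- **(D1)** Their heads occupy the same coordinate, and their patterns are separated.
- **(D2)** Some name $\alpha$ occupies the same coordinate in both, and their requirements on $g(\alpha,\cdot)$ conflict.

For distinct slots, the conflict in (D2) means $\psi(\alpha,\sigma')\ne\psi'(\alpha,\sigma)$. For equal slots, it means $\psi(\alpha,\cdot)\ne\psi'(\alpha,\cdot)$.

*Statement 1.* Take a coherent family from Lemma 3, with $\xi/2$ in place of $\xi$. Reserve $k$ further coordinates, one for the head and one for each name, to be occupied when that name is unused. Over each face take the $ND$ boxes with all possible slots and arrays. This gives at least $(1-\xi/2)Z2^n$ boxes.

Consider two of them whose faces have a common site. If their slots are equal, their faces are equal by Lemma 2. Their arrays then differ, and (D2) holds. If their slots differ, Lemma 2 shows that the types are compatible and the shared names have equal positions. Then (D1) holds if the patterns are separated, and (D2) holds otherwise. So the boxes are pairwise disjoint.

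*Statement 2.* Fix a packing. Independently for each slot $\sigma$, choose a uniform array $\psi_\sigma$. *Select* the boxes whose array is the one chosen for their slot. Each box is selected with probability $1/D$.

Two selected boxes over a common site have different slots, since otherwise neither (D1) nor (D2) could hold. In particular, at most $|\Sigma|2^{n-r}$ boxes are selected.

For distinct slots put

$$J(\sigma,\sigma')=\{\alpha:\ \psi_\sigma(\alpha,\sigma')\ne\psi_{\sigma'}(\alpha,\sigma)\}.$$

For two selected boxes over a common site, (D1) and (D2) imply:

- **(C1)** If $J(\sigma,\sigma')=\emptyset$, their types are compatible.
- **(C2)** If their types are compatible and $J(\sigma,\sigma')=\{\alpha\}$ for a shared name $\alpha$, they place $\alpha$ on the same coordinate.

The sets $J(\sigma,\sigma')$ are independent and uniform as $\{\sigma,\sigma'\}$ varies. Let $\zeta>0$ and $m=\zeta|\Sigma|$. Call the choice of arrays *good* if, between any two disjoint sets of at least $m$ slots, every subset of $\mathcal N^*$ occurs as some $J(\sigma,\sigma')$. By the union bound, the choice fails to be good with probability at most

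$$P_{\rm bad}=2^{|\mathcal N^*|}\,3^{|\Sigma|}\left(1-2^{-|\mathcal N^*|}\right)^{\zeta^2|\Sigma|^2},$$

which tends to zero as $N\to\infty$.

Fix a good choice, a site $u$ and a type. Consider the selected boxes of this type over $u$. If there are fewer than $(|\mathcal N^*|+3)m$, mark them all at $u$.

Otherwise, we claim that for each used name $\alpha$, fewer than $m$ of these boxes place $\alpha$ away from its most frequent position. If not, they can be divided into two groups of at least $m$ boxes with no common position of $\alpha$. Indeed, if the most frequent position has at least $m$ boxes, take it as one group. If it has fewer, collect positions until the count first reaches $m$; the count is then below $2m$. Goodness supplies a pair from the two groups that contradicts (C2).

Mark at $u$ the boxes that place some used name away from its most frequent position. At least $m$ boxes of this type remain, and they all lie over one face.

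Now compare two faces of different types that remain at $u$. Each carries at least $m$ selected boxes, and all their slots are distinct. Goodness and (C1) show that the types are compatible. Goodness and (C2) show that all shared names have equal positions. By Lemma 2, the faces agree.

The selected boxes that are not marked at any site therefore lie over a coherent family, with at most $N$ boxes over each face. Let $T$ be the number of types. At most $T(|\mathcal N^*|+3)m$ boxes are marked at each site. Applying Lemma 3 and averaging over the arrays, we obtain

$$\operatorname{pack}(n)\le Z2^n\left[(1-\lambda')^r+2^rT(|\mathcal N^*|+3)\zeta+P_{\rm bad}\right]. \tag{5}$$

*Statement 3.* For each port fix a bond as in statement 3 of Lemma 1. This gives one type for each port vector, and these types use only their directions. Fix the positions of the head and of all names, and take all boxes with these types and positions. There are $Z2^n$ of them.

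Consider a point of the space, and the element of $H$ in its head coordinate. If that element lies in $\Sigma\times[L]$, the point determines the slot, the array and all bits, so it lies in one box. If it is an extra point, it belongs to at most two sets $H_\pi$. Each of these patterns contributes at most one box containing the point.

*Choice of parameters.* Choose $r$, then $\zeta$, then $N$, so that each term in the brackets of (5) is at most $\xi/6$. By (4), we can then choose $L$ so that $|\mu Z-1|\le\xi/2$. These choices are effective, and the three statements follow. ∎

### E. Phase IV: The channel

We index the sides by $\ell$, treating sides of different patterns as different, and write $Y_\ell\subseteq\{0,1\}\times E$ for side $\ell$. The next lemma lets the channel single out the combinations of sides that form a pattern.

**Lemma 5.** *From a box system with $k\ge2$ and a rational $\epsilon\in(0,1)$ one can compute positive integers $a_\ell$ and $A$, rationals $m_\ell\in(0,1)$, and a rational $0<\kappa\le(1-\epsilon)/2$, such that every finite multiset of sides satisfies:*

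1. *$\sum a_\ell=A$ if and only if the multiset consists of the $k$ sides of one pattern. In that case $\prod m_\ell=1-\epsilon$.*
2. *If $\sum a_\ell>A$, then $\prod m_\ell\le1-\epsilon-\kappa$.*

The proof is in the appendix.

Let $\xi=\eta/9$, and apply Lemmas 4 and 5. Set

$$f=\min_\ell(1-m_\ell),\qquad \theta=(2|E|)^{-2k},\qquad \delta=\theta\kappa/4 .$$

Choose integers $t\ge\max\{A,\ 8/(f(1-\epsilon))\}$ and $q\ge4\mu|E|^A/(\theta\kappa\xi)$, and put

$$R=2|E|q^A,\qquad K=R^t,\qquad \Lambda=|E|^Aq^{A-1},\qquad G_0=q^A/\mu,\qquad G=(1+\xi)G_0 .$$

The choice of $q$ ensures that

$$4\Lambda/(\theta\kappa)\le\xi G_0. \tag{6}$$

The output alphabet is

$$\mathcal Y=\{0,1\}\times E\times[q]^A\times[K/2].$$

Fixing the first and last components divides $\mathcal Y$ into $K$ *blocks*. Let $\nu$ be counting measure on $\mathcal Y$, normalized to give each block measure one. There are two kinds of inputs.

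- Each block has a *plain* input, whose output is uniform on that block. The block is its *target*.
- Each triple $(\ell,\omega,i)$, with $\omega\in[q]^{a_\ell}$ and $i\in[K/2]$, is a *special* input. Its target is $Y_\ell\times\{\text{strings in }[q]^A\text{ that begin with }\omega\}\times\{i\}$. With probability $m_\ell$ the output is uniform on the target. Otherwise the input *fails*, and the output is uniform on $\mathcal Y$.

This defines the rational DMC $W$. The *weight* of an input word is the sum of $a_\ell$ over its special letters. A word $x$ is *legal* if its weight is $A$. The product $Y_x$ of the targets of a legal word has measure $\nu^n(Y_x)=\mu q^{-A}=1/G_0$, and $W^n(Y_x|x)\ge1-\epsilon$.

**Lemma 6.** *For every input word $x$ there is a measure $P_x$ on $\mathcal Y^n$ with*

$$W^n(\cdot|x)\le\Lambda\nu^n+P_x. \tag{7}$$

*If $x$ is legal, $P_x$ is uniform on $Y_x$ and has mass $1-\epsilon$. Otherwise $P_x$ has mass at most $1-\epsilon-\kappa$.*

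*Proof.* Suppose $x$ has $j$ special letters, of which a random number $F$ fail. Given the set of failures, the output density with respect to $\nu^n$ is at most $R^{j-F}K^{-F}$. This is at most one if $F\ge j/t$.

If the weight is below $A$, then $j<A\le t$. The conditional density is at most one when some letter fails, and at most $|E|^jq^{A-1}\le\Lambda$ when none does. So we may take $P_x=0$.

If the weight is at least $A$, let $P_x$ be the part of the output distribution coming from the event $F<j/t$. Then (7) holds. When $j\le t$, this is the event that no letter fails, and Lemma 5 gives the claim. This case includes all legal words.

When $j>t$, we have $\mathbb EF\ge jf\ge2j/t$ and $\operatorname{Var}F\le\mathbb EF$. By Chebyshev's inequality,

$$\Pr\{F<j/t\}\le\frac4{tf}\le\frac{1-\epsilon}2\le1-\epsilon-\kappa .\qquad\blacksquare$$

### F. Proof of Theorem 3

Each box gives rise to $\Pi=q^A(K/2)^n$ legal words, obtained by choosing the strings $\omega$ and the last component in every coordinate. Their targets partition the product of the box with $([q]^A\times[K/2])^n$. Note that $\Pi\,2^n/\mu=G_0K^n$.

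**Upper bound on the minimax-converse.** Take $z_y=(\Lambda+\kappa G_0)\nu^n(y)$. For a legal word, $P_x$ has density $(1-\epsilon)G_0$ on a set of measure $1/G_0$. Hence Lemma 6 gives, for every word $x$,

$$\sum_y\left(W^n(y|x)-z_y\right)_+\le1-\epsilon-\kappa .$$

So every $Q_X$ satisfies

$$\gamma_M(Q_X,z)\ge\epsilon+\kappa-(\Lambda+\kappa G_0)K^n/M .$$

Together with (6), this gives $M_{\rm mc}(n,\epsilon)\le(G_0+\Lambda/\kappa)K^n\le GK^n$ for all $n$.

**Lower bound on the minimax-converse.** For $n\ge k$, statement 3 of Lemma 4 gives $M'\ge(1-\xi)G_0K^n$ legal words whose targets cover no output more than twice. Let $Q_X$ be uniform on them. Bound $\min(W^n(y|x),z_y)$ by $z_y$ on $Y_x$, and by $W^n(y|x)$ elsewhere. For every $z$ this yields

$$\gamma_M(Q_X,z)\le\epsilon+\left(\frac2{M'}-\frac1M\right)\sum_yz_y .$$

Therefore $M_{\rm mc}(n,\epsilon)\ge M'/2\ge GK^n/3$, which completes (2).

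**The constant term.** The $K$ plain inputs have disjoint supports, so $M^*(n+1,\epsilon)\ge KM^*(n,\epsilon)$. The sequence $M^*(n,\epsilon)/K^n$ is thus nondecreasing and bounded by $G$. It has a finite positive limit. By the coding theorem and its strong converse, $C=\log K$, and so $W\in\mathcal W_\epsilon$.

**The halting case.** For large $n$, Lemma 4 gives at least $(1-\xi)G_0K^n\ge(1-\eta)GK^n$ legal words with disjoint targets. Use the targets as decoding sets. Every codeword then has error probability at most $\epsilon$.

**The non-halting case.** Take a code with $M$ messages and average error probability at most $\epsilon+\delta$. We may assume it is deterministic, with disjoint decoding sets. Let $M_0$ be the number of messages whose codewords are not legal. For every other message $i$, let $\ell_i$ be the fraction of its target that lies outside its decoding set. Summing (7) over the decoding sets gives

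$$(1-\epsilon-\delta)M\le\Lambda K^n+(1-\epsilon-\kappa)M_0+(1-\epsilon)\sum_i(1-\ell_i).$$

Since $\kappa\le1-\epsilon$, it follows that

$$M_0+\sum_i\ell_i\le(\Lambda K^n+\delta M)/\kappa. \tag{8}$$

Now fix the components in $([q]^A\times[K/2])^n$ uniformly at random, and consider the resulting slice of $\mathcal Y^n$. The target of a legal word meets the slice with probability $1/\Pi$, and the intersection is then a box. Conditioned on this event, the expected fraction of the box outside the decoding set is $\ell_i$.

Retain message $i$ if its target meets the slice and this fraction is less than $\theta/2$. By Markov's inequality, it is retained with probability at least $(1-2\ell_i/\theta)/\Pi$.

Two intersecting boxes have equal factors in all but at most $2k$ coordinates. Their intersection is therefore at least a fraction $\theta$ of each. Every point of the intersection lies outside at least one of the two decoding sets, so the two messages cannot both be retained. The retained boxes thus form a packing, and taking expectations gives

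$$M-M_0-\frac2\theta\sum_i\ell_i\le\Pi\operatorname{pack}(n).$$

By (8) and $\delta=\theta\kappa/4$,

$$M\le\Pi\operatorname{pack}(n)+\frac{2\Lambda K^n}{\theta\kappa}+\frac M2 .$$

Lemma 4 and (6) now give $M\le3\xi G_0K^n\le\frac\eta3GK^n$. ∎

*Remark 3.* The codes in the halting case have maximal error probability at most $\epsilon$. Theorem 3 and Corollary 1 therefore also hold under the maximal error criterion.

*Remark 4.* With respect to the uniform output distribution, a plain input has constant information density $\log K$. By convexity, a special input has divergence at most $m_\ell\log(KR)\le(1-f)(1+1/t)\log K<\log K$. So $W$ has zero dispersion and is not exotic in the sense of [2], [7].

## VI. Summary

At every rational error probability in $(0,1)$, it is undecidable whether the minimax-converse of a given rational DMC is asymptotically within a factor $1-\eta$ of the best code or too large by a factor of at least $1/\eta$. Consequently, no algorithm determines the constant term of $\log M^*(n,\epsilon)$ within a fixed tolerance on all channels that have one. This holds even when a noiseless subchannel achieves capacity.

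The proof uses channels of zero dispersion whose alphabets grow with the Turing machine. It does not settle the question for positive dispersion, and it does not exhibit a single channel whose constant term is an uncomputable real number.

## Appendix: Proof of Lemma 5

Consider the real vectors $(x_\ell)$ with $1/(k+1)<x_\ell<1/(k-1)$ whose entries sum to one on each pattern. They form a nonempty relatively open subset of a rational affine space. For any such vector, a multiset of sides with sum one has exactly $k$ elements.

Take a multiset of $k$ sides that is not a pattern. Its multiplicities differ at two sides of some pattern, and moving weight between these two sides changes its sum. The condition that its sum equal one therefore defines a proper affine subspace. There are finitely many such multisets, so some rational vector avoids all these subspaces. Let $A$ be a common denominator of its entries, and set $a_\ell=Ax_\ell$.

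The real numbers $m_\ell=(1-\epsilon)^{a_\ell/A}$ lie in $(0,1)$ and have product $1-\epsilon$ on each pattern. Their product is strictly smaller than $1-\epsilon$ on each of the finitely many multisets with weight in $(A,2A]$.

In each pattern, replace $k-1$ of these numbers by nearby rationals, and choose the last one to keep the product equal to $1-\epsilon$. If the changes are small, all the strict inequalities persist. The products over multisets with weight in $(A,2A]$ are then at most $1-\epsilon-\kappa$, for some rational $0<\kappa\le(1-\epsilon)/2$. Every multiset of weight above $A$ contains one with weight in $(A,2A]$, so it satisfies the same bound.

Both choices involve finitely many rational conditions and can be found by exhaustive search. ∎
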